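\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}

\journal{}

\begin{document}

\begin{frontmatter}

\title{An Approximation Scheme with Resource Augmentation for Capacitated Container Delivery Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A supplier who consolidates orders into shipping containers trades the number of containers against the cost of delivering orders away from their due times.
Collins, Letsios and Mihaylov gave a 2-approximation algorithm for containers without volume limits and orders with identical linear penalties, and proposed capacitated versions for further study.
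We consider a general model with a fixed number of container resources.
The resource consumption and the inventory cost of each order are arbitrary functions of its delivery time that do not decrease away from its due time.
For every fixed $\epsilon>0$, our algorithm matches any attainable number of containers and total inventory cost simultaneously within a factor $1+\epsilon$, and exceeds capacities by at most that factor.
It runs in time polynomial in the length of the tabulated input.
Unless $\mathcal{P}=\mathcal{NP}$, neither the extra containers nor the extra capacity can be avoided.
Without any violation, we obtain a $(3/2+\epsilon)$-approximation for the original linear inventory bound combined with any fixed number of volumetric dimensions, provided that every order fills at most a sufficiently small constant fraction of a container.
For such orders, the ratio $3/2$ is best possible already with one volumetric dimension, unless $\mathcal{P}=\mathcal{NP}$.
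\end{abstract}

\end{frontmatter}

\section{Introduction}

We study a supplier that ships customer orders in containers to a distribution center.
Each order travels whole and has an agreed due time.
Every container has the same price, so it pays to put several orders in one.
These orders then arrive together.
Some wait in storage, and others keep a customer waiting.
The supplier has to decide how many containers to send, when to send them, and what to put in each.

Collins, Letsios and Mihaylov \cite{CLM} formalized this as the \emph{container delivery scheduling problem}.
An order due at $d_i$ and delivered at $\tau$ has penalty $|d_i-\tau|$, the penalties in a container may sum to at most $B$, and the number of containers is minimized.
They obtained a 2-approximation algorithm.
The planning question behind their model is broader.
Containers have limits on volume and weight, which they name as a direction for future work.
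Penalties differ between orders, and between storage and backlog.
Moreover, the supplier wants to know the whole trade-off between the number of containers and the total inventory cost.

The following \emph{generalized problem} includes these features.
A container, or \emph{bin}, has one unit of each of $D$ resources.
An order, or \emph{item}, $i$ can be delivered at any time $\tau$ of a window around its due time.
It then consumes a vector $a_i(\tau)$ of resources and incurs an inventory cost $c_i(\tau)$.
Our only structural assumption is that neither quantity increases when $\tau$ moves toward the due time.
A volume is a coordinate of $a_i$ that does not depend on $\tau$.
The inventory bound of \cite{CLM} is the coordinate $|d_i-\tau|/B$.
Order-specific rates, perishability curves, fixed lateness fees and hard deadlines are all allowed.

Our main result is that, for fixed $D$, the entire trade-off curve of this problem can be approximated to any fixed accuracy in polynomial time, with an arbitrarily small increase of the capacities.
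The difficulty is that the problem has no time scale.
Many items may be able to travel across the whole horizon, so we cannot cut the horizon into independent parts.
Also, every item has its own size function, so we cannot round the items to a few types in advance.
We instead measure time by the amount of work that is due.
We show that, in some near-optimal solution, every item either stays in a short block of time or leaves a much longer segment.
The decisions inside a block can be enumerated.
The items that leave a segment matter only through a bounded number of linear statistics, because it is always safe to deliver an item closer to its due time than planned.

\paragraph{Related Work}

The problem of \cite{CLM} is the minimum star cover problem \cite{AHL,GG} on a line.
For the companion problem of minimizing the largest star cost on a line, Ahmadian et al.\ \cite{ABFJSS} gave a polynomial-time approximation scheme (PTAS).
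In the original model it yields the optimal number of bins with inventory bound $(1+\epsilon)B$, which is stronger than our main theorem in that special case.
Their scheme concerns one resource whose consumption is governed by distance.
We show that its guarantee is unattainable in the generalized problem unless $\mathcal{P}=\mathcal{NP}$.

With a single delivery time, the generalized problem is vector bin packing.
Chekuri and Khanna \cite{CK} gave a scheme with $(1+\epsilon)$-augmented capacities for fixed $D$.
Without augmentation, approximation within some factor $\Omega(\log D)$ is $\mathcal{NP}$-hard for large fixed $D$ \cite{Sandeep}.
With one resource and sizes that are constant on the windows, we obtain bin packing with time windows, for which Myung \cite{Myung} gave a 2-approximation; see \cite{CHHY} for a recent account.
Bin packing with delay costs has been studied online \cite{AESV,Epstein}.

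Multi-item lot-sizing also balances shipments against inventory, but its demands are divisible and use one resource.
It admits a 2-approximation with time-dependent ordering costs and hard capacities \cite{LLS}, and a batch version is polynomially solvable under ordering conditions on the storage costs \cite{ATW}.
Heuristics that partition the horizon are analyzed in \cite{FMT}.
These models are incomparable with ours, since our containers have a constant price and are available in any number.

We use several classic tools: shifting \cite{HM}, linear grouping \cite{FL}, linear programming over unions of polytopes \cite{Balas}, and the rounding arguments of Lenstra, Shmoys and Tardos \cite{LST} and of Shmoys and Tardos \cite{ST}.
Fixing the delivery times before assigning the items follows the decoupling approach of \cite{CLM}.

\paragraph{Contributions and Paper Organization}

To our knowledge, no approximation scheme was previously known, even with resource augmentation, for the generalized problem.
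Section~\ref{Sec:Prelim} defines the problem and shows what such a scheme must concede unless $\mathcal{P}=\mathcal{NP}$.
It needs extra capacity, it needs extra bins, and, for $D\geq3$, it needs all resources of an item to share one due time.
Section~\ref{Sec:Decomposition} proves the structural result on blocks and segments.

Section~\ref{Sec:Scheme} presents the scheme (Theorem~\ref{Thm:Main}).
Let $D$ and $\epsilon$ be fixed, and let sizes and costs be tabulated over the candidate delivery times.
If some feasible solution has at most $\hat m$ bins and inventory cost at most $\hat c$, the scheme finds one with at most $(1+\epsilon)\hat m$ bins, cost at most $(1+\epsilon)\hat c$, and loads at most $1+\epsilon$.

Section~\ref{Sec:Refinement} refines the method so that no constraint is violated (Theorem~\ref{Thm:Hard}).
It gives the ratio $3/2+\epsilon$ for the problem of \cite{CLM} with any fixed number of volumetric dimensions, when all volumes are below a constant that depends on $D$ and $\epsilon$.
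Section~\ref{Sec:Conclusion} discusses what remains open.

\section{Preliminaries}
\label{Sec:Prelim}

An instance of the generalized problem has items $\cI=\{1,\ldots,n\}$, a horizon $\{1,\ldots,T\}$ of candidate delivery times, and $D$ resources.
Item $i$ has a due time $d_i$ and a window $W_i$, which is an interval of the horizon containing $d_i$.
For each $\tau\in W_i$, the input lists a rational size $a_i(\tau)\in[0,1]^D$ and a rational cost $c_i(\tau)\geq0$.
We require that
\begin{equation}
\label{Eq:Monotone}
a_i(\sigma)\leq a_i(\tau)\ \text{ and }\ c_i(\sigma)\leq c_i(\tau)
\quad\text{if $\sigma$ lies between $d_i$ and $\tau\in W_i$.}
\end{equation}
By subtracting a constant from $c_i$, we assume $c_i(d_i)=0$.
Throughout, ``between'' includes the endpoints, vectors are compared coordinatewise, $\|\cdot\|$ is the maximum norm, and $\one$ is the all-ones vector.

A solution $\cS$ partitions $\cI$ into bins $\cS_1,\ldots,\cS_m$ and gives each bin $j$ a delivery time $\mu_j$ in the windows of all its items.
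We write $v_i=\mu_j$ for $i\in\cS_j$, $m(\cS)=m$ and $c(\cS)=\sum_i c_i(v_i)$.
The \emph{load} of bin $j$ is $\sum_{i\in\cS_j}a_i(\mu_j)$.
The solution is \emph{$\alpha$-feasible} if all loads are at most $\alpha\one$, and \emph{feasible} if it is 1-feasible.
The norm of a size is at most the sum of its coordinates, so a feasible solution satisfies
\begin{equation}
\label{Eq:Norms}
\sum_{i\in\cS_j}\|a_i(\mu_j)\|\leq D\quad\text{for every bin $j$.}
\end{equation}

The \emph{capacitated problem} is the problem of \cite{CLM} in which item $i$ also has a volume $s_i\in[0,1]^{D-1}$, and the volumes in a bin sum to at most $\one$.
The total penalty of a bin is minimized at a median due time, so we may take the sorted due times as the horizon.
The capacitated problem is then the special case with $a_i(\tau)=(|d_i-\tau|/B,\,s_i)$, $W_i=\{\tau:|d_i-\tau|\leq B\}$ and zero costs.

Lemma~\ref{Lem:NextFit} is the usual Next-Fit bound.
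Theorem~\ref{Thm:Hardness} delimits the guarantees that are possible.

\begin{lemma}
\label{Lem:NextFit}
A set $\mathcal{A}$ of items whose windows contain $\tau$ can be packed into at most $2\sum_{i\in\mathcal{A}}\|a_i(\tau)\|+1$ feasible bins delivered at $\tau$.
\end{lemma}
\begin{proof}
Run Next-Fit on the numbers $\|a_i(\tau)\|$.
In any two consecutive bins, these numbers sum to more than 1.
\end{proof}

\begin{theorem}
\label{Thm:Hardness}
Let all costs be zero and let $\hat m$ be the minimum number of bins in a feasible solution.
Unless $\mathcal{P}=\mathcal{NP}$, none of the following can be computed in polynomial time.
\begin{itemize}
\item[(a)] A feasible solution with $\rho\hat m+O(1)$ bins, for a fixed $\rho<3/2$, even for the capacitated problem with one volumetric dimension and volumes at most any fixed $\eta>0$.
\item[(b)] An $\alpha$-feasible solution with at most $\hat m$ bins, for a fixed $\alpha<9/8$, even if $D=1$.
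\item[(c)] A $(4/3)$-feasible solution with at most $(1+\epsilon_0)\hat m$ bins, for some constant $\epsilon_0>0$, if $D=3$ and each coordinate of $a_i$ may satisfy \eqref{Eq:Monotone} with its own due time.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Take a Partition instance \cite{GJ} with sum $2b$, and an integer $h$ with $2/(2h-1)\leq\min\{\eta,1\}$.
Add $2(h-1)$ numbers equal to $2b$, and divide all numbers by $(2h-1)b$ to obtain volumes.
Give all items the same due time.
The total volume is 2.
If a bin is exactly full, its original numbers sum to an odd multiple of $b$, hence to $b$.
Thus two bins suffice if and only if the Partition instance is positive.
With $r$ copies whose due times are more than $2B$ apart, the optimum is either $2r$ or at least $3r$.
A large constant $r$ gives the claim.

(b) In restricted assignment with interval restrictions, machines are numbered $1,\ldots,T$, each job has an integer size and an interval of eligible machines, and the makespan is minimized.
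No ratio below $9/8$ is possible unless $\mathcal{P}=\mathcal{NP}$ \cite{MPR}.
Given a guess $C$ that is at least every job size, turn the jobs into items by dividing their sizes by $C$ and using their intervals as windows.
For each $\tau$, add an item of size zero with window $\{\tau\}$.
If makespan $C$ is attainable, then $\hat m=T$.
A solution with at most $T$ bins has exactly one bin at every time, so an $\alpha$-feasible one has makespan at most $\alpha C$.
Binary search on $C$ gives an $\alpha$-approximation.

(c) Maximum 3-dimensional matching has no PTAS unless $\mathcal{P}=\mathcal{NP}$, even if each element lies in one, two or three triples \cite{Kann,ALMSS}.
Let the $n$ elements be the items and the triples be the times.
Every window is the whole horizon.
By K\H{o}nig's theorem, the incidence graph has a proper edge coloring with three colors.
Set coordinate $r$ of $a_i(\tau)$ to 0 if $(i,\tau)$ is an edge of color $r$, and to $1/2$ otherwise.
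Each coordinate of $a_i$ vanishes at most once, so it is monotone about a due time of its own.

At any time, exactly one item has size zero in each coordinate.
Hence a bin with load at most $(4/3)\one$ holds at most two items or exactly a triple, and all such bins are feasible.
A solution with $\nu$ triples therefore has at least $(n-\nu)/2$ bins.
If $\hat\nu$ is the maximum matching size, then $\hat m\leq(n-\hat\nu+1)/2$.
There are at least $n/3$ triples and each meets at most six others, so $\hat\nu\geq n/21$.
A solution with at most $(1+\epsilon)\hat m$ bins thus has $\nu\geq\hat\nu-1-\epsilon n\geq(1-21\epsilon)\hat\nu-1$.
If this were possible for every $\epsilon>0$, we would have a PTAS.
\end{proof}

Suppose that we seek to match targets $\hat m$ and $\hat c$ that some feasible solution attains.
If $\hat c>0$, we multiply all costs by $\hat m/\hat c$.
If $\hat c=0$, we shrink each window to its times of zero cost, which form an interval.
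Define the \emph{value} of a solution by
\[
z(\cS)=\max\{m(\cS),c(\cS)\},
\]
and let $\hat\cS$ be a feasible solution of minimum value $\hat z$.
Then $1\leq\hat z\leq\hat m$, and it suffices to find a $(1+\epsilon)$-feasible solution of value at most $(1+\epsilon)\hat z$.

We also assume that the due times are distinct.
If $r$ items are due at $\tau$, replace $\tau$ by $r$ consecutive copies, on which all sizes and costs are as at $\tau$, and make each copy the due time of one of these items.
This preserves \eqref{Eq:Monotone} and gives an equivalent instance.
Finally, we assume $\epsilon\leq1$ and fix $\gamma\leq\epsilon/(500D)$ such that $L=1/\gamma$ is an integer.

\section{Time Horizon Decomposition}
\label{Sec:Decomposition}

Section~\ref{Sec:Periods} divides the horizon into $O(D\hat z)$ periods, each of which is cheap to serve on its own.
Section~\ref{Sec:Structure} groups the periods into blocks and segments, and removes the deliveries of intermediate range.

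\subsection{Periods}
\label{Sec:Periods}

\begin{lemma}
\label{Lem:Periods}
In polynomial time, the horizon can be partitioned into $p\leq7D\hat z$ intervals, called \emph{periods}, with the following property.
The items due in a period can be delivered within that period in at most two feasible bins, at total cost at most 1.
\end{lemma}
\begin{proof}
Let $g_i(\tau)=\|a_i(\tau)\|+c_i(\tau)$ for $\tau\in W_i$, and $g_i(\tau)=\infty$ otherwise.
For an interval $[l,r]$, put
\[
\phi([l,r])=\sum_{i:\,d_i\in[l,r]}\min\{g_i(l),g_i(r)\}.
\]
A single time has $\phi\leq1$, because due times are distinct.
Starting at the first uncovered time, repeatedly take as a period the longest interval with $\phi\leq1$.
Send each item of a period to an endpoint that attains its minimum.
This gives at most two feasible bins and cost at most 1.

Form $\lfloor p/2\rfloor$ disjoint pairs of consecutive periods.
The union $[l,r]$ of a pair has $\phi([l,r])>1$.
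At most $m(\hat\cS)$ of these unions contain a delivery of $\hat\cS$.
Every item due in one of the other unions is delivered by $\hat\cS$ before $l$ or after $r$.
By \eqref{Eq:Monotone}, the items of such a union contribute more than 1 to $\sum_i g_i(\hat v_i)$.
By \eqref{Eq:Norms}, this sum is at most $(D+1)\hat z$.
So $\lfloor p/2\rfloor\leq(D+2)\hat z$, and $p\leq(2D+5)\hat z\leq7D\hat z$.
\end{proof}

We call these deliveries the \emph{default schedule}.
On $R$ periods it uses at most $2R$ bins and costs at most $R$.
In particular, $\hat z\leq2p$.

\subsection{Structured Solutions}
\label{Sec:Structure}

Let $R_1,\ldots,R_{L+1}$ be integers such that $R_1\geq1/\gamma$ and each divides the next.
They depend only on $D$ and $\gamma$, and are fixed in \eqref{Eq:Constants}.
A \emph{level-$\ell$ interval} is obtained by grouping the periods, from the left, into runs of $R_\ell$; the last run may be shorter.
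These partitions are nested.

Once a level $\ell\leq L$ is chosen, we call the level-$\ell$ intervals \emph{blocks} and the level-$(\ell+1)$ intervals \emph{segments}.
The block and the segment of an item are those that contain its due time.
An item is \emph{local} in a solution if it is delivered in its block, and \emph{remote} if it is delivered outside its segment.
Put $K_\ell=R_\ell/\gamma$.
A solution is \emph{$\ell$-structured} if every item is local or remote, and every block has at most $K_\ell$ bins that contain local items.
A block may have any number of bins with only remote items.

\begin{lemma}
\label{Lem:Structure}
For every feasible solution $\cS$, there are a level $\ell\leq L$ and a feasible $\ell$-structured solution $\cS'$ with $z(\cS')\leq(1+20D\gamma)z(\cS)$.
Each bin of $\cS'$ that contains a remote item is a subset of a bin of $\cS$ and has the same delivery time.
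\end{lemma}
\begin{proof}
Write $z=z(\cS)$, so $z\geq\hat z$.
Call item $i$ \emph{$\ell$-intermediate} if $d_i$ and $v_i$ lie in the same level-$(\ell+1)$ interval but in different level-$\ell$ intervals.
Since the partitions are nested, an item is intermediate for at most one level.
By \eqref{Eq:Norms}, for some $\ell\leq L$ the norms $\|a_i(v_i)\|$ of the $\ell$-intermediate items sum to at most $D\gamma z$.
Fix this level.

Move each $\ell$-intermediate item to the endpoint of its block that faces $v_i$.
The item becomes local, and by \eqref{Eq:Monotone} its size and cost do not increase.
Only endpoints that face another block are used.
There are at most $2p/R_\ell\leq2\gamma p\leq14D\gamma z$ of them.
By Lemma~\ref{Lem:NextFit}, the moved items fit in at most $16D\gamma z$ new bins.
The solution now has at most $2z$ bins.

At most $2z/K_\ell$ blocks contain more than $K_\ell$ deliveries.
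For each such block, take all items due in it out of their bins and use its default schedule.
Afterwards its local items occupy at most $2R_\ell\leq K_\ell$ bins.
This step increases the number of bins and the cost by at most $(2z/K_\ell)\cdot2R_\ell=4\gamma z$ each.
The new bins of both steps contain only local items, which proves the last claim.
\end{proof}

\section{Approximation Scheme}
\label{Sec:Scheme}

Section~\ref{Sec:Description} describes a linear relaxation of structured solutions and the algorithm built on it.
Section~\ref{Sec:Times} rounds the relaxation to obtain the deliveries, and Section~\ref{Sec:Assignment} assigns the items to them.
Section~\ref{Sec:Approximability} combines the bounds.

\subsection{Algorithm Description}
\label{Sec:Description}

\paragraph{Shapes}
Let $U=(1+1/\gamma)^D$, $\delta=\gamma/U$ and $M=2D/\delta$.
A vector $a\in[0,1]^D$ is \emph{small} if $\|a\|\leq\delta$, and \emph{large} otherwise.
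Item $i$ is small or large \emph{at time} $\tau$ if $\tau\in W_i$ and $a_i(\tau)$ is small or large, respectively.
We give every vector a \emph{shape} $u(a)$ and a \emph{weight} $w(a)\in[0,1]$.
\begin{itemize}
\item If $a$ is large, then $w(a)=1$, and $u(a)$ is $a$ with all coordinates rounded up to multiples of $\gamma\delta$.
\item If $a\neq0$ is small, then $w(a)=\|a\|/\delta$, and $u(a)$ is $a/w(a)$ with all coordinates rounded up to multiples of $\gamma\delta$.
\item Finally, $w(0)=0$ and $u(0)=\delta\one$.
\end{itemize}
The shapes of small vectors have norm exactly $\delta$, and there are at most $U$ of them.
The other shapes have norm in $(\delta,1]$.
In all cases,
\begin{equation}
\label{Eq:Shape}
a\leq w(a)u(a)\leq a+\gamma\|a\|\one.
\end{equation}
A \emph{class} is a shape together with a sign, $+$ for late and $-$ for early deliveries.
Let $\cC$ be the set of classes.
We now fix the remaining constants:
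\begin{equation}
\label{Eq:Constants}
\begin{gathered}
q=M/\gamma,\qquad N=2q|\cC|+2,\qquad R_1=1/(\gamma^2\delta),\\
\Gamma_\ell=N(1+2R_\ell+4K_\ell M)+2|\cC|,\qquad R_{\ell+1}=R_\ell\Gamma_\ell/\gamma.
\end{gathered}
\end{equation}
All of them are integers that depend only on $D$ and $\gamma$.
Note that $N$ does not depend on the level.
For the definitions below, fix $\ell$ and write $K=K_\ell$.

\paragraph{Local solutions}
A \emph{template} is a planned bin.
It has a delivery time, a capacity $\kappa$, and a nonnegative integer number of \emph{slots} of each class.
A slot reserves its shape, and the reserved shapes must sum to at most $\kappa\one$.
In this section, all templates have capacity $\kappa=1+3D\gamma$.
Since $\kappa\leq2$, a template has at most $M$ slots.

A \emph{configuration} of a block $J$ is a sequence of at most $2K$ templates with times in $J$, together with an assignment of some items of $J$ to these templates.
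Each template is assigned at most $M$ items, all large at its time.
A block has polynomially many configurations.

A \emph{local solution} of $J$ consists of a configuration and a division of every other item $i$ of $J$ into fractions that sum to one.
A fraction $x$ is used in one of two ways.
\begin{itemize}
\item It is \emph{placed} in a template of the configuration at whose time $\tau$ the item is small.
It takes space $xa_i(\tau)$ there.
\item It is \emph{exported} to a \emph{target} $\tau\in W_i$ outside the segment of $i$.
It then has weight $xw(a_i(\tau))$, and its class consists of $u(a_i(\tau))$ and the sign of $\tau-d_i$.
\end{itemize}
In both cases the fraction costs $xc_i(\tau)$.
A large item assigned to a template at time $\tau$ costs $c_i(\tau)$.
In each template, the large items, the placed fractions and the slots must together take space at most $\kappa\one$.

\paragraph{The relaxation}
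A \emph{mixed plan} gives each block a finitely supported probability distribution on its local solutions.
It also opens every possible template with a nonnegative real multiplicity.
These additional templates belong to no configuration, and we call them \emph{free}.
Let $X_k(\tau)$ be the expected weight of class $k$ exported to target $\tau$.
Let $Y_k(\tau)$ be the expected number of slots of class $k$ at time $\tau$, including those of free templates.
We require
\begin{equation}
\label{Eq:Link}
X_k(\tau)\leq Y_k(\tau)\quad\text{for every class $k$ and time $\tau$.}
\end{equation}
The \emph{value} of the plan is the larger of the expected total number of templates and the expected cost.

A plan of minimum value is found by a linear program of polynomial size.
Local solutions with the same configuration form a polytope, so they can be replaced by their average.
Use a variable $\lambda$ for the probability of each configuration, and variables for its fractions multiplied by $\lambda$.
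Multiplying the constraints of its polytope by $\lambda$ keeps them linear in these variables.
Both expectations and \eqref{Eq:Link} are linear as well.

\begin{lemma}
\label{Lem:Relaxation}
Every feasible $\ell$-structured solution $\cS$ yields a mixed plan of value at most $z(\cS)$.
\end{lemma}
\begin{proof}
Export every remote item whole, with its delivery time as target.
Turn each bin into a template with $\lceil\omega_k\rceil$ slots of class $k$, where $\omega_k$ is the weight of its remote items in that class.
For large shapes, $\omega_k$ is an integer.
By \eqref{Eq:Norms} and \eqref{Eq:Shape}, the local items and the slots take space at most $(1+D\gamma+2U\delta)\one\leq\kappa\one$.
By \eqref{Eq:Norms}, a bin has at most $D/\delta\leq M$ large items.
So the bins with local items define one local solution per block, which we use with probability one.
The other bins become free templates.
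Inequality \eqref{Eq:Link} holds by construction.
\end{proof}

\paragraph{The algorithm}
A \emph{fractional schedule} selects for each block either the default schedule or one local solution, and opens an integer number of copies of each free template.
It also distributes every exported fraction among the selected templates, subject to two conditions.
A fraction may go only to templates whose times lie between its item's due time and its target.
The weight of class $k$ that a template receives is at most its number of slots of class $k$.

The \emph{value} of a fractional schedule is the larger of its total number of templates and default bins, and its cost.
Exported fractions are still charged at their targets.
Algorithm~\ref{Alg:Scheme} computes a fractional schedule and then makes the assignment integral.

\begin{algorithm}[h]
\caption{Approximation Scheme}
\begin{algorithmic}[1]
\STATE Compute the $p$ periods of Lemma~\ref{Lem:Periods}.
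\IF{$p\leq R_{L+1}$}
\STATE Treat the horizon as one block and one segment, with $K=2R_{L+1}$.
\STATE For each configuration, compute a cheapest local solution, if any.
\ELSE
\FOR{$\ell\in\{1,\ldots,L\}$}
\STATE Compute a mixed plan of minimum value for level $\ell$.
\STATE Round it to a fractional schedule by Lemma~\ref{Lem:Rounding}.
\ENDFOR
\ENDIF
\STATE Among the computed fractional schedules, keep one of minimum value.
\STATE Return the solution obtained from it by Lemma~\ref{Lem:Assignment}.
\end{algorithmic}
\label{Alg:Scheme}
\end{algorithm}

\subsection{Delivery Time Computation}
\label{Sec:Times}

There are far too many constraints in \eqref{Eq:Link} to preserve them all while rounding.
Lemma~\ref{Lem:Rounding} preserves only $N$ quantities per segment.
Apart from the two objectives, these are cumulative exports and cumulative slot counts at quantiles determined by the mixed plan itself.

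\begin{lemma}
\label{Lem:Rounding}
Suppose that $p>R_{L+1}$.
From a mixed plan of value $z$, one can compute in polynomial time a fractional schedule of value at most $(1+2\gamma)z+14D\gamma\hat z$.
\end{lemma}
\begin{proof}
We describe the construction for classes of sign $+$.
For classes of sign $-$, reverse the direction of time.
For a function $A$ on the horizon, write $A[\tau]=\sum_{\sigma\leq\tau}A(\sigma)$, with $A[0]=0$.

\emph{Step 1: choosing the quantities.}
Fix a segment $G$ and a class $k$.
Let $X(\tau)$ be the part of $X_k(\tau)$ exported by the blocks of $G$.
Let $Y$ agree with $Y_k$ on $G$ and be zero elsewhere.
Write $X^*=X[T]$ and $Y^*=Y[T]$.
For $h\in\{1,\ldots,q\}$, define
\[
\tau_h=\max\{\tau:X[\tau]\leq hX^*/q\},\qquad
\sigma_h=\min\{\tau:Y[\tau]\geq hY^*/q\},
\]
where $\tau$ ranges over $\{0,\ldots,T\}$.
Suppose that nonnegative functions $X'$ and $Y'$ satisfy $X'[\tau_h]\leq X[\tau_h]$ and $Y'[\sigma_h]\geq Y[\sigma_h]$ for all $h$.
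We claim that
\begin{equation}
\label{Eq:Prefix}
X'[\tau]\leq X[\tau]+X^*/q\quad\text{and}\quad Y'[\tau]\geq Y[\tau]-Y^*/q\quad\text{for every $\tau$.}
\end{equation}
For the first inequality, take the least $h\geq1$ with $X[\tau]\leq hX^*/q$.
Then $\tau\leq\tau_h$, so $X'[\tau]\leq X[\tau_h]\leq hX^*/q\leq X[\tau]+X^*/q$.
For the second, take the largest $h\in\{0,\ldots,q\}$ with $Y[\tau]\geq hY^*/q$.
If $h=0$, the right-hand side is negative.
Otherwise $\tau\geq\sigma_h$, so $Y'[\tau]\geq Y[\sigma_h]\geq hY^*/q\geq Y[\tau]-Y^*/q$.

\emph{Step 2: rounding a segment.}
Keep the local solutions used by the plan, and the times $\tau_h$ and $\sigma_h$, fixed.
Regard as variables the probabilities in the blocks of $G$ and the multiplicities of the free templates with times in $G$.
The following $N$ quantities are linear in these variables:
the numbers $X[\tau_h]$ and $Y[\sigma_h]$ for all $h$ and all classes, the expected number of templates in $G$, and the expected cost of the items of $G$.
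Require them to keep their current values.
Require also that the variables be nonnegative and that the probabilities of each block sum to one.
Compute a vertex of this nonempty polytope.

If $G$ has $b$ blocks, the vertex has at most $b+N$ positive variables, and each block accounts for at least one.
Call a block \emph{split} if it has two or more.
Then at most $N$ blocks are split, they have at most $2N$ positive variables in total, and at most $N$ multiplicities are positive.

In each block that is not split, select its local solution.
In each split block, select the default schedule.
Round the multiplicities up.
Finally, consider the local solutions of split blocks that have positive probability.
For each of their slots, open a free template with just that slot, at the same time.
These operations add at most $N(2R_\ell+1+4KM)$ bins and templates, and at most $NR_\ell$ cost.

For each class, let $X'$ and $Y'$ be the resulting exports and slot counts of $G$.
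Compared with the vertex, exports have only decreased and slot counts have only increased.
Hence \eqref{Eq:Prefix} holds.
To compensate for its error terms, we open further free templates with one slot of class $k$ each.
We open $\lfloor X^*/q\rfloor+1$ \emph{exit templates} at the last time of $G$, and $\lceil Y^*/q\rceil$ \emph{entry templates} at the first time of $G$.
We apply Steps 1 and 2 to every segment, always with reference to the original plan.

\emph{Step 3: routing the exports.}
We use the following fact.
If nonnegative functions satisfy $A[\tau]\leq A'[\tau]$ for all $\tau$, then mass distributed as $A$ can be moved to equal or earlier times so that at most $A'(\tau)$ ends at each $\tau$.
To see this, scan the mass from left to right and always use the earliest remaining room.

Fix a class $k$.
The exports $X'$ of a segment $G$ have targets after $G$.
By \eqref{Eq:Prefix} and the fact, their weight can be moved to equal or earlier times so that part of it enters the exit templates of $G$ and the rest is pointwise at most $X$.
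This rest still lies after $G$.
Summed over all segments, the remaining weight at time $\tau$ is at most $X_k(\tau)$, and hence at most $Y_k(\tau)$ by \eqref{Eq:Link}.

Now consider the remaining weight that lies in a segment $G'$.
It is pointwise at most the function $Y$ of $G'$.
By \eqref{Eq:Prefix} and the fact, it can be moved to equal or earlier times into the slots counted by $Y'$ and the entry templates of $G'$.
It stays inside $G'$, which lies after the segments it came from.
So every exported fraction of positive weight ends between its due time and its target.
A fraction of weight zero is put in an exit template of its own segment and class.
We have obtained a fractional schedule.

\emph{Step 4: counting.}
A template has at most $M$ slots, so the numbers $Y^*$, summed over all segments and classes, total at most $Mz$.
By \eqref{Eq:Link}, so do the numbers $X^*$.
The exit and entry templates therefore number at most $2Mz/q=2\gamma z$, plus $2|\cC|$ per segment.
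Thus the value is at most $(1+2\gamma)z$, plus $\Gamma_\ell$ per segment.
Since $p>R_{\ell+1}$, the number of segments is
\begin{equation}
\label{Eq:Segments}
\lceil p/R_{\ell+1}\rceil\leq2p/R_{\ell+1}\leq2\gamma p/\Gamma_\ell\leq14D\gamma\hat z/\Gamma_\ell.
\end{equation}
The lemma follows.
\end{proof}

\subsection{Item Assignment}
\label{Sec:Assignment}

An item may now be divided among many templates, and its pieces may have different shapes.
Lemma~\ref{Lem:Assignment} applies the matching argument of \cite{ST} to each pair of a template and a shape.

\begin{lemma}
\label{Lem:Assignment}
From a fractional schedule of value $z$, one can compute in polynomial time a $(1+6D\gamma)$-feasible solution of value at most $z$.
\end{lemma}
\begin{proof}
Keep the default bins and the large items assigned by the selected configurations.
Every other item is divided into pieces that lie in templates.
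Label a piece of item $i$ with the vector $a=a_i(\tau)$, where $\tau$ is the template's time if the piece was placed, and its target if it was exported.
By \eqref{Eq:Monotone} and \eqref{Eq:Shape}, the whole item would have size at most $w(a)u(a)$ and cost at most $c_i(\tau)$ in that template.

For each template and shape $u$, list its pieces with $u(a)=u$ in non-increasing order of $w(a)$.
Cut the list into consecutive groups whose fractions sum to one, splitting pieces where necessary; the last group may have a smaller sum.
The pieces form a fractional matching between items and groups that covers each item exactly once and each group at most once.
The bipartite matching polytope is integral.
So we can compute a matching of no greater cost that covers all these items and uses only existing pieces.
Put each item in the template of its group.

Consider a template and a shape $u$.
If $u$ is large, all its pieces were exported and have $w(a)=1$.
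The number of groups is then at most the number of slots of shape $u$.
If $u$ is small, the item matched to the first group has $w(a)\leq1$.
For an item matched to a later group, $w(a)$ is at most the sum of $xw(a')$ over the preceding group, where $x$ and $a'$ are the fraction and the label of a piece.
So the total weight of shape $u$ grows by at most one.
Over all small shapes, this adds at most $U\delta\one=\gamma\one$.

By \eqref{Eq:Shape}, replacing $xa$ by $xw(a)u(a)$ for the placed pieces adds at most $\gamma D\kappa\one\leq2D\gamma\one$.
The exported pieces are covered by the slots.
Hence the load is at most $(\kappa+2D\gamma+\gamma)\one\leq(1+6D\gamma)\one$.
Empty templates are discarded.
\end{proof}

\subsection{Approximability}
\label{Sec:Approximability}

\begin{theorem}
\label{Thm:Main}
Fix $D\geq1$ and $\epsilon>0$.
Suppose that we are given an instance of the generalized problem with $D$ resources, and numbers $\hat m$ and $\hat c$ such that some feasible solution has at most $\hat m$ bins and cost at most $\hat c$.
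Then a $(1+\epsilon)$-feasible solution with at most $(1+\epsilon)\hat m$ bins and cost at most $(1+\epsilon)\hat c$ can be computed in polynomial time.
\end{theorem}
\begin{proof}
Normalize the instance as in Section~\ref{Sec:Prelim} and run Algorithm~\ref{Alg:Scheme}.
All constants depend only on $D$ and $\epsilon$, so the running time is polynomial.

If $p\leq R_{L+1}$, then $\hat\cS$ has at most $\hat z\leq2p\leq K$ bins.
It is a local solution of the single block, without slots or exports.
The algorithm therefore finds a fractional schedule of value at most $\hat z$.

Otherwise, Lemmas~\ref{Lem:Structure} and~\ref{Lem:Relaxation} show that some level has a mixed plan of value at most $(1+20D\gamma)\hat z$.
Lemma~\ref{Lem:Rounding} gives a fractional schedule of value at most
\[
(1+2\gamma)(1+20D\gamma)\hat z+14D\gamma\hat z\leq(1+40D\gamma)\hat z\leq(1+\epsilon)\hat z.
\]
In both cases, Lemma~\ref{Lem:Assignment} completes the proof.
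\end{proof}

\begin{corollary}
\label{Cor:Consequences}
For fixed $D$ and $\epsilon>0$, the following can be computed in polynomial time.
\begin{itemize}
\item[(a)] A $(1+\epsilon)$-feasible solution whose total cost $m(\cS)+c(\cS)$ is at most $1+\epsilon$ times that of any feasible solution.
\item[(b)] For $\hat m$ and $\hat c$ as in Theorem~\ref{Thm:Main}, a feasible solution with at most $(D+1+\epsilon)\hat m$ bins and cost at most $(1+\epsilon)\hat c$.
\end{itemize}
\end{corollary}
\begin{proof}
Assume $\epsilon\leq1$ and use accuracy $\epsilon'=\epsilon/(4D+1)$.

(a) The optimal total cost lies in $[1,n]$.
Try all $\hat m\leq n$ and all multiples $\hat c$ of $\epsilon'$ in $[0,n+1]$, and keep the best output.
It is within a factor $(1+\epsilon')^2\leq1+\epsilon$ of the optimum.

(b) Suppose that a bin exceeds capacity 1 in some coordinate.
Lemma~\ref{Lem:NextFit} partitions it into at most $4D+1$ feasible sets.
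One of them has load more than $1/(4D+1)\geq\epsilon'$ in that coordinate.
Move this set to a new bin with the same delivery time.
After at most $D$ such steps, the original bin is feasible.
\end{proof}

\section{Schedule Refinement for Hard Capacities}
\label{Sec:Refinement}

We now consider the capacitated problem with no violation allowed, and assume that $\|s_i\|\leq\eta=\gamma\delta$ for every item.
There is no restriction on the penalties, so one item may use the entire inventory bound of a bin.
Costs are zero, and $\hat m=\hat z$ denotes the optimal number of bins.
Distances between times refer to the original time axis.
Section~\ref{Sec:Refined_Description} modifies the relaxation by doubling every second bin of a block.
Section~\ref{Sec:Refined_Approximability} shows that the doubled bins absorb the rounding errors.

\subsection{Algorithm Description}
\label{Sec:Refined_Description}

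We change the definitions of Section~\ref{Sec:Description} in three ways.
\begin{itemize}
\item Only classes with small shapes are used, and an item may be exported only to targets at which it is small.
\item A template is either \emph{tight}, with capacity 1 and no slots, or \emph{loose}, with capacity $1-4D\delta$.
Free templates are loose.
\item The templates of a configuration are arranged in at most $K$ \emph{positions} with non-decreasing times.
The positions are alternately \emph{single} and \emph{double}, starting with either kind.
A single position has one tight template.
A double position has a loose template, called its \emph{buffer}, and a second template, tight or loose, at the same time.
\end{itemize}
The constants in \eqref{Eq:Constants} are unchanged, and a mixed plan of minimum value is computed as before.

The proof of Lemma~\ref{Lem:Rounding} used only three properties of templates.
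A configuration has at most $2K$ of them, each has at most $M$ slots, and a free template with one slot can be opened for any class at any time.
These properties still hold, so the lemma applies to the modified definitions.
The refined algorithm computes and rounds a mixed plan for every level, and keeps the best fractional schedule.
It then assigns the items by Lemma~\ref{Lem:Exact} below.

\subsection{Approximability}
\label{Sec:Refined_Approximability}

Lemma~\ref{Lem:Separate} separates large items from remote items, using the linear penalty and the bound on the volumes.
Lemma~\ref{Lem:Doubling} bounds the modified relaxation, and Lemma~\ref{Lem:Exact} rounds without violation.

\begin{lemma}
\label{Lem:Separate}
For some $\ell\leq L$, there is a feasible $\ell$-structured solution with at most $(1+81D\gamma)\hat m$ bins in which every bin that contains a remote item contains only items that are small at its delivery time.
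\end{lemma}
\begin{proof}
Call a bin of $\hat\cS$ \emph{crossing} if it contains an item due outside the level-1 interval in which the bin is delivered.
Such a bin is delivered within distance $B$ of an endpoint of that interval which faces another interval.
All its items are therefore due within distance $2B$ of this endpoint.
There are at most $2p/R_1=2\gamma\eta p$ such endpoints.
Cover the times within distance $2B$ of each by $4/\eta$ intervals of length $\eta B$.
This gives at most $8\gamma p$ short intervals.

Remove the large items from all crossing bins.
By \eqref{Eq:Norms}, there are at most $D\hat m/\delta$ of them.
Assign each to a short interval that contains its due time, and deliver the items of one short interval at the due time of one of them.
Their sizes now have norm at most $\eta$.
By Lemma~\ref{Lem:NextFit}, they need at most $2\eta D\hat m/\delta+8\gamma p\leq58D\gamma\hat m$ new bins.
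These bins contain only small items, and so does what remains of each crossing bin.

Apply Lemma~\ref{Lem:Structure} to this solution.
A bin with a remote item is a subset of a new bin or of the remainder of a crossing bin, with the same delivery time.
Finally, $(1+20D\gamma)(1+58D\gamma)\leq1+81D\gamma$.
\end{proof}

\begin{lemma}
\label{Lem:Doubling}
For some $\ell\leq L$, the modified relaxation has a mixed plan of value at most $(3/2+14D\gamma)(1+81D\gamma)\hat m$.
\end{lemma}
\begin{proof}
Take the solution of Lemma~\ref{Lem:Separate}, and export each remote item whole to its delivery time.
Let $\beta=7D\gamma$, so $\beta\leq1/2$.
Consider a bin $j$ with remote items.
Let $A$ and $A'$ be the loads of its local and remote items, so $A+A'\leq\one$.
Let $\omega_k$ be its remote weight in class $k$.
Define $\theta_j$ to be the loose template at time $\mu_j$ with $\lceil(1-\beta)\omega_k\rceil$ slots of each class $k$.
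By \eqref{Eq:Norms} and \eqref{Eq:Shape}, its slots and one half of every local item of bin $j$ take space at most
\[
A/2+(1-\beta)A'+(D\gamma+2U\delta)\one\leq(1-\beta+3D\gamma)\one\leq(1-4D\delta)\one.
\]
So they fit in $\theta_j$.

In each block, list the bins with local items in order of delivery time and make them the positions of a configuration.
Use each of the two alternating patterns with probability $1/2$.
The position of bin $j$ is filled as follows.
\begin{itemize}
\item If it is single, its tight template takes the local items of $j$.
\item If it is double and $j$ has no remote items, it has an empty buffer and a tight template with the items of $j$.
\item If it is double and $j$ has remote items, it has two copies of $\theta_j$.
Each takes half of every local item of $j$, which is allowed since these items are small.
\end{itemize}
A bin with both local and remote items thus contributes one copy of $\theta_j$ in expectation.
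For a bin with only remote items, open $\theta_j$ as a free template with multiplicity one.
For all bins with remote items, open a further $2\beta$ free copies of $\theta_j$.

Since $(1+2\beta)(1-\beta)\geq1$, bin $j$ contributes at least $\omega_k$ slots of class $k$ in expectation.
So \eqref{Eq:Link} holds.
Each bin contributes at most $3/2+2\beta$ templates in expectation.
\end{proof}

\begin{lemma}
\label{Lem:Exact}
Under the modified definitions, consider a fractional schedule with $m$ templates and default bins in total, on a horizon with $g$ segments.
One can compute in polynomial time a feasible solution with at most $(1+2D\delta)m+2g$ bins.
\end{lemma}
\begin{proof}
Keep the default bins and the large items assigned by the configurations.
For every other item $i$, let $x_{ij}$ be its total fraction in template $j$.
If $x_{ij}>0$, then $i$ is small at the time of $j$.
By \eqref{Eq:Monotone} and \eqref{Eq:Shape}, the actual fractional load of each template is within its capacity.

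Consider all nonnegative assignments that are supported on the same pairs, assign each of these items completely, and give each template the same load.
Replace $x$ by a vertex of this polytope.
Call an item \emph{divided} if it has at least two positive variables.
The constraint columns of the positive variables are linearly independent.
If a set $\mathcal{A}$ of divided items meets $h$ templates, it has at least $2|\mathcal{A}|$ such columns, and they are supported on $|\mathcal{A}|+Dh$ rows.
Hence $|\mathcal{A}|\leq Dh$.
By Hall's theorem, each divided item can be charged to a template in which it has a positive fraction, so that no template is charged more than $D$ times.

Remove all divided items.
First consider one that had a positive exported fraction in the fractional schedule.
Deliver it at the endpoint of its segment that faces the target of such a fraction.
It is small there by \eqref{Eq:Monotone}.
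There are at most $Dm$ divided items, so by Lemma~\ref{Lem:NextFit} this takes at most $2D\delta m+2g$ new bins.

Any other divided item meets only templates of its own block's configuration.
If it is charged to a double position, put it in the buffer of that position.
If it is charged to a single position, it also meets a different position.
Put it in the buffer of the neighboring position in that direction.
The time of this buffer lies between two times at which the item is small.
It therefore lies between the due time and one of these two times, and the item is small there too.

A buffer receives items charged to at most four templates: the two at its own position and the two at the neighboring positions.
Its load grows by at most $4D\delta\one$, and so stays at most $\one$.
\end{proof}

\begin{theorem}
\label{Thm:Hard}
For every fixed $D\geq1$ and $\epsilon>0$, there is an $\eta>0$ such that the capacitated problem with $D-1$ volumetric dimensions and volumes $\|s_i\|\leq\eta$ has a polynomial-time $(3/2+\epsilon)$-approximation algorithm that violates no constraint.
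For $D\geq2$, no fixed ratio below $3/2$ is possible on these instances, even asymptotically, unless $\mathcal{P}=\mathcal{NP}$.
\end{theorem}
\begin{proof}
Take $2R_{L+1}+1$ copies of the instance, separated by gaps longer than $2B$.
No bin can contain items of two copies.
So it suffices to achieve the ratio on the enlarged instance and return the solution of the copy that uses the fewest bins.
The enlarged instance has $2p\geq\hat m>2R_{L+1}$.

By Lemmas~\ref{Lem:Doubling} and~\ref{Lem:Rounding}, the refined algorithm finds a fractional schedule with
\[
m\leq(1+2\gamma)(3/2+14D\gamma)(1+81D\gamma)\hat m+14D\gamma\hat m\leq(3/2+160D\gamma)\hat m
\]
templates and default bins, where we used $D\gamma\leq1/500$.
In particular $m\leq2\hat m$, so $2D\delta m\leq4D\gamma\hat m$.
By \eqref{Eq:Segments}, $2g\leq14D\gamma\hat m$.
Lemma~\ref{Lem:Exact} gives a feasible solution with at most $(3/2+178D\gamma)\hat m\leq(3/2+\epsilon)\hat m$ bins.
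The lower bound is Theorem~\ref{Thm:Hardness}(a).
\end{proof}

\section{Concluding Remarks}
\label{Sec:Conclusion}

For a fixed number of resources, arbitrarily small margins in capacity and in the number of containers make the trade-off between transportation and inventory approximable in polynomial time.
The only property of sizes and costs that this requires is that delivering an order closer to its due time never hurts.
Theorem~\ref{Thm:Hardness} shows that neither margin can be removed, and that the property cannot in general be weakened to hold for each resource separately.

The scheme also covers one form of uncertainty.
If an order has a convex penalty $f_i$ and shipments suffer a random delay $\xi$ with a fixed distribution, then $\mathbb{E}f_i(\tau+\xi)$ is convex in $\tau$.
Taking a minimizer as the due time, Theorem~\ref{Thm:Main} applies to volumes combined with a bound on the expected penalty of each bin, provided these expectations are tabulated.

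The degree of the running time grows very quickly with $D$ and $1/\epsilon$, so our algorithms are not practical as they stand.
We leave open whether the degree can be made independent of $\epsilon$, and whether container prices may vary over time.
We also leave open the best ratio without violations for orders of arbitrary volume.
With one volumetric dimension, Theorem~\ref{Thm:Hardness}(a) and Corollary~\ref{Cor:Consequences}(b) place it between $3/2$ and $3+\epsilon$.

\appendix
\section{Nomenclature}

\begin{center}
\small
\begin{tabular}{ll}
\toprule
Name & Description\\
\midrule
\multicolumn{2}{l}{\bf Problem Definition}\\
$d_i$, $W_i$, $v_i$ & Due time, window and delivery time of item $i$.\\
$a_i(\tau)$, $c_i(\tau)$ & Size and inventory cost of item $i$ at time $\tau$.\\
$D$, $T$ & Numbers of resources and of candidate delivery times.\\
$s_i$, $B$ & Volume and inventory bound in the capacitated problem.\\
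$m(\cS)$, $c(\cS)$, $z(\cS)$ & Number of bins, total inventory cost, and their maximum.\\
$\hat\cS$, $\hat z$ & Feasible solution of minimum value, and that value.\\
\midrule
\multicolumn{2}{l}{\bf Time Horizon Decomposition}\\
$\gamma$, $L$ & Accuracy, and number $1/\gamma$ of levels tried.\\
$p$, $R_\ell$ & Number of periods, in total and per level-$\ell$ interval.\\
$K_\ell$ & Bound on the bins with local items in a block.\\
\midrule
\multicolumn{2}{l}{\bf Approximation Scheme and Refinement}\\
$\delta$, $\eta$ & Threshold for small sizes, and bound on volumes.\\
$u(a)$, $w(a)$, $\cC$ & Shape and weight of a vector, and set of classes.\\
$U$, $M$ & Bounds on the small shapes and on the slots per template.\\
$X_k(\tau)$, $Y_k(\tau)$ & Exported weight and slots of class $k$ at time $\tau$.\\
$q$, $N$ & Numbers of quantiles and of preserved quantities.\\
$\Gamma_\ell$ & Additive rounding loss per segment.\\
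\bottomrule
\end{tabular}
\end{center}

\end{document}
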